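Claude

*Autonomous unpublished manuscript*

*Article*

# Optimal phase-type vacations: an extremal property of the Erlang law and the design of large cold-standby systems with loss of units

**Abstract:** Which distribution should be chosen for the vacations of a repairperson? Two answers are given, both covering every phase-type distribution of order at most ν, with or without feedback. First, if the expected reward is a concave–convex function of the duration and is bounded above, then a negative binomial (discrete Erlang) distribution does at least as well as any of them. This strengthens the theorems of Aldous–Shepp and O'Cinneide. Second, the optimization problem for Ruiz-Castro's cold-standby system with loss of units is solved asymptotically in the number *n* of units. We assume that repair is faster than failure, that downtime is costly, and that mild non-degeneracy conditions hold. For fixed ν, optimal vacations are necessarily asymptotically Erlang, and the optimal threshold, mean vacation and profit gap have explicit asymptotic formulas. The gap is of order $\sqrt{(1+\nu^{-1}\log n)/n}$, uniformly in ν. A one-unit criterion for the profitability of preventive maintenance in large systems follows.

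## 1. Introduction

Vacations release a repairperson for other duties, at the risk of leaving a failed system unattended. For a given vacation distribution, threshold rules were studied in [1,2]. The optimal length of a constant absence was found in [3]. Much less is known about choosing the distribution itself.

This problem was posed by Ruiz-Castro [4] for a multi-state cold-standby system with shocks, inspections and loss of units. That paper asks for the best vacation distribution within a class, for the best threshold, and whether preventive maintenance pays. It treats four units numerically, with geometric and two-phase generalized Erlang vacations. The second family does better, and its two parameters coincide at the optimum. Related models are optimized numerically in [5,6]. The chain in [4] records the order of the repair queue, so its size grows exponentially with the number of units.

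The coincidence of the two parameters suggests an extremal property. Among continuous phase-type (PH) distributions of given order and mean, the Erlang distribution has the least variance [7] and is the smallest in convex order [8]. The discrete variance problem was solved in [9]. Later results include the steepest increase property and its consequences [10,11] and a sharp third-moment bound [12]. Convex order settles the optimization of concave rewards. A fixed penalty for failure, however, generally destroys concavity, because it can be incurred only once. For sums of independent stages, crossing results are available from mixture arguments [13,14]. The difficulty lies in representations with cycles.

Theorem 1 below is a single-crossing theorem for arbitrary PH distributions of any order. It extends Erlang optimality to all concave–convex rewards that are bounded above. Theorem 2 treats the full system of [4], whose profit is a nonlinear function of the vacation distribution, and answers the three questions of [4] for large *n*. Both proofs start from the classical decomposition of a Markov path into its loop erasure and its loops (see [15], Chapter 9).

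Section 2 gives the assumptions and the results. Section 3 proves the inequalities for PH distributions. Section 4 estimates the measures of the system, and Section 5 carries out the optimization. Sections 6 and 7 contain an example and the conclusions.

## 2. Assumptions of the system and main results

We write PH(ν) for the class of absorption times, with values in {1, 2, …}, of discrete Markov chains with at most ν transient states. NB(*m*, *p*) is the number of Bernoulli(*p*) trials needed for *m* successes. It belongs to PH(*m*), and it is constant when *p* = 1. A gamma variable with shape *m* and rate 1 is denoted by $\Gamma_m$.

### 2.1. The system

The system is that of [4]. Time is discrete. There are *n* new units initially, one online and the others in cold standby. At time *t* there remain $k_t$ units, of which $O_t$ are operational. A slot is *up* if $O_t\ge1$ and *down* otherwise.

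The phase (*i*, *j*, *u*) of the online unit consists of its internal state, the shock phase and the inspection phase. In an up slot it moves according to the stochastic matrix

$$\mathbf P=\mathbf H_O+\mathbf H_A+\mathbf H_B+\mathbf H_C .$$

The four terms correspond to no event, a repairable failure, an inspection that orders preventive maintenance, and a non-repairable failure (a *loss*). Their explicit form ([4], Appendix A) is not needed. The events *A*, *B* and *C* are called *removals*. A unit put online draws (*i*, *u*) from a fixed distribution $\boldsymbol\alpha\otimes\boldsymbol\eta$. In down slots only the shock phase moves, according to a stochastic matrix $\mathbf L^*$.

One repairperson serves the jobs of types *A* and *B* in order of arrival. Their durations are independent and PH, with means $s_1$ and $s_2$. A *design* consists of a threshold $1\le R\le n$ and the distribution of a vacation time $V\in\{1,2,\dots\}$ with mean $\mu<\infty$. Vacation times are independent copies of *V*, and the following rules apply.

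- The repairperson starts on vacation.
- On returning, the repairperson leaves again if $O_t\ge R$. Otherwise repairs are made until $O_t=R$, and then a vacation begins.
- Once $k_t<R$, any vacation is interrupted and the repairperson stays, working or idle.
- After the *n*-th loss the system is replaced, which ends a *cycle*.

### 2.2. Rewards and costs

An up slot earns a gross profit less an operating cost depending on *i*. Each job has a fixed cost and a cost per slot of repair, and each lost unit must eventually be replaced. Let $r(i,j,u)$ be the expected net reward of an up slot when these expenses are charged at the removal that causes them. In addition, a down slot costs *C*, an idle slot costs *H*, and a return from vacation costs *G*.

The stationary net profit Φ is the mean profit of a cycle divided by its mean length. Here the shock phase at the start of a cycle has a stationary distribution. If there are several, any one may be taken.

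### 2.3. The assumptions

The data of the units, the repairs and the costs do not depend on *n*.

**Assumption 1.** The matrix **P** has a single recurrent class. Whatever the shock phase when a unit is put online, its online time is unbounded and ends in a loss with positive probability.

Let **π** be the stationary vector of **P** and **e** a column of ones. Put

$$\lambda_Y=\boldsymbol\pi\mathbf H_Y\mathbf e,\quad \lambda=\lambda_A+\lambda_B+\lambda_C,\quad \rho=\lambda_As_1+\lambda_Bs_2,\quad s=\max(s_1,s_2),\quad \Phi_\infty=\boldsymbol\pi r .$$

**Assumption 2.** $\lambda_C>0$, $\rho>0$ and $\lambda s<1$. In particular, $1-\rho-\lambda_Cs>0$.

Let *h* solve $h-\mathbf Ph=r-\Phi_\infty\mathbf e$. Let $\hat h(j)$ be the average of $h(i,j,u)$ under $\boldsymbol\alpha\otimes\boldsymbol\eta$.

**Assumption 3.** $G,H>0$, and $\delta(j):=C+\Phi_\infty-(\mathbf L^*\hat h-\hat h)(j)>0$ for every *j*.

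The last condition says that a down slot is costly even after allowing for the shocks that it avoids. If shocks are memoryless or absent, it reduces to $C+\Phi_\infty>0$.

### 2.4. Main results

For a function *g* on {1, 2, …}, let $d(t)=g(t+1)-2g(t)+g(t-1)$, $t\ge2$. We call *g* *concave–convex* if, for some $t_0\in\{1,2,\dots,\infty\}$, we have $d(t)\le0$ for $t\le t_0$ and $d(t)\ge0$ for $t>t_0$. The first theorem does not involve Assumptions 1–3.

**Theorem 1.** *Let X ∈ PH(ν).*

*(a) Let N be NB(ν, p) and $\Delta(t)=E(t-X)^+-E(t-N)^+$ for integer t. Once Δ is negative, it is non-increasing. In particular, it changes sign at most once.*

*(b) If g is concave–convex and bounded above, then $Eg(X)\le Eg(N)$ for some N that is NB(ν, p) or a constant in {1, …, ν}.*

The *gap* of a design is $\varepsilon=\Phi_\infty-\Phi$. Let $\varepsilon_n(\nu)$ be its infimum over all *R* and all *V* ∈ PH(ν). Let $\varepsilon_n(\infty)$ be its infimum over all designs.

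**Theorem 2.** *Under Assumptions 1–3, the following statements hold as n → ∞.*

*(a) For fixed ν,*

$$\varepsilon_n(\nu)\sim(1-\rho)\sqrt{\frac{2GH\lambda\log n}{\nu n}},$$

*and NB(ν, p) vacations attain this asymptotically. Every sequence of PH(ν) designs with $\varepsilon\sim\varepsilon_n(\nu)$ satisfies*

$$\mu\sim\sqrt{\frac{2\nu Gn}{H\lambda\log n}},\qquad R\sim\sqrt{\frac{G\lambda\,n\log n}{2\nu H}},\qquad \frac V\mu\Rightarrow\frac{\Gamma_\nu}{\nu}.$$

*(b) There are constants $c,K,n_0>0$ such that, for all $n\ge n_0$ and all ν ≥ 1,*

$$c\sqrt{\frac{1+\nu^{-1}\log n}{n}}\le\varepsilon_n(\nu)\le K\sqrt{\frac{1+\nu^{-1}\log n}{n}} .$$

*(c) Over all designs,*

$$\sqrt{(1-\rho)(1-\rho-\lambda_Cs)}-o(1)\le\frac{\varepsilon_n(\infty)}{2\sqrt{GH\lambda/n}}\le1-\rho+o(1),$$

*and constant vacations achieve the upper bound.*

Thus, in large systems, a second phase divides the best geometric gap by √2, and feedback brings no first-order gain. A number of phases of order log *n* is necessary and sufficient to come within a constant factor of the best possible gap.

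**Corollary 1.** *Suppose that the systems with and without preventive maintenance both satisfy Assumptions 1–3 and have different values of $\Phi_\infty$. For all large n, the one with the larger value has the larger optimal profit, over each PH(ν) and over all designs.*

This follows because all the optimal gaps tend to zero, uniformly in ν. The criterion uses only the matrices of one unit.

## 3. Modelling the vacation time. Extremal phase-type distributions

### 3.1. A representation

Compound Poisson processes below have positive integer jumps, and the zero process is allowed.

**Lemma 1.** *Every distribution in PH(ν) is a mixture of distributions of the form $m+\sigma(\Gamma_m)$, where $1\le m\le\nu$ and σ is a compound Poisson process independent of $\Gamma_m$. The same holds with $m+\sigma(\Gamma_\nu)$.*

*Proof.* Let $x_1$ be the initial state, and let $x_{l+1}$ be the state entered after the last visit to $x_l$. Absorption follows the last visit to some $x_m$. These states are distinct, so $m\le\nu$.

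The path consists of *m* connecting steps and, for each *l*, a sequence of excursions from $x_l$ that avoid $x_1,\dots,x_{l-1}$. This decomposition is a bijection, and the probability of a path factorizes. Hence, given $(x_1,\dots,x_m)$, the *m* sequences are independent. Each consists of a geometric number of i.i.d. excursions.

A geometric variable on {0, 1, …} is a Poisson process evaluated at an independent standard exponential time. Conditionally, therefore,

$$X=m+\sum_{l\le m}\sigma_l(E_l),$$

with independent compound Poisson processes $\sigma_l$ and standard exponentials $E_l$. Write $E_l=\omega_l\Gamma_m$, where the vector of proportions ω is independent of the sum $\Gamma_m$. Given ω, the process $\sigma(u)=\sum_l\sigma_l(\omega_lu)$ is compound Poisson. For the second form, first add $\nu-m$ zero processes. ∎

### 3.2. The crossing inequality

**Lemma 2.** *Let X ∈ PH(ν), let N be NB(ν, p) with p < 1, and let t be an integer. If $P(X\le t)\ge P(N\le t)$, then $E(t-X)^+\ge E(t-N)^+$.*

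*Proof.* The case $t<\nu$ is trivial, so let $t\ge\nu$.

*Step 1.* We construct a mixture $N^*$ of negative binomial distributions of orders at most ν such that

$$P(N^*\le t)=P(X\le t),\qquad E(t-N^*)^+\le E(t-X)^+. \tag{1}$$

By Lemma 1 we may take $X=m+\sigma(\Gamma_m)$. If σ = 0, then *X* is NB(*m*, 1). Otherwise let *a* be the jump rate, let $S_l$ be the sum of the first *l* jumps, and put $w=t-m$. Let $\kappa=\min\{l:S_l>w\}$, so that $\kappa\le w+1$. Let ξ be the time of the κ-th jump.

Given ξ and all the jump sizes, the first κ − 1 jump times are ordered uniform points of (0, ξ). Given κ, the first κ − 1 sizes are exchangeable, and their sum is at most *w*. Hence $E[\sigma(u)\mid\kappa,\xi]\le wu/\xi$ for $u<\xi$. It follows that

$$P(X\le t)=P(\Gamma_m<\xi),\qquad E(t-X)^+\ge w\,E(1-\Gamma_m/\xi)^+. \tag{2}$$

The right-hand sides depend on σ only through the distribution of ξ. When σ is a Poisson process we have $S_{\kappa-1}=w$, so the inequality is an equality.

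Given κ, the variable ξ is distributed as $\Gamma_\kappa/a$, and hence as $\beta\,\Gamma_{w+1}/a$. Here β is an independent Beta$(\kappa,w+1-\kappa)$ variable, with β = 1 if $\kappa=w+1$. Given β, this is the distribution of ξ for a Poisson process Π of rate $a/\beta$. Also, $m+\Pi(\Gamma_m)$ is NB$(m,\beta/(a+\beta))$. Mixing over β and using (2) gives (1).

*Step 2.* For $x\ge\nu$, the ratio of the NB(*m*, *p′*) probability at *x* to $P(N=x)$ is a constant multiple of

$$\left(\frac{1-p'}{1-p}\right)^{x-\nu}\ \prod_{l=m}^{\nu-1}\frac1{x-l}.$$

This is convex in *x*: it is log-convex if *p′* < 1, and it vanishes for *x* > ν if *p′* = 1. So $P(N^*=x)/P(N=x)$ is convex on $x\ge\nu$, and the set where it is below 1 is an interval. This is the mixture argument of [13].

Consequently $\psi(x)=P(N^*\le x)-P(N\le x)$ is first non-decreasing, then decreasing, and then non-decreasing, with limit 0. Suppose that $\psi(x)<0$ for some $x<t$. Since $\psi(t)\ge0$, the function ψ is non-decreasing from *t* on, and so it vanishes there. The convex ratio then equals 1 beyond *t*, and so it is at least 1 everywhere. This contradicts $\psi(x)<0$.

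Therefore $E(t-N^*)^+-E(t-N)^+=\sum_{x<t}\psi(x)\ge0$, and (1) completes the proof. ∎

*Proof of Theorem 1.* For $z\ge\nu$ let $N_z$ be NB(ν, ν/*z*). For $1\le z\le\nu$ let $N_z$ have mean *z* and take values in $\{\lfloor z\rfloor,\lceil z\rceil\}$. Put $\Delta_z(t)=E(t-X)^+-E(t-N_z)^+$. This is continuous in *z*, and

$$\Delta_z(t+1)-\Delta_z(t)=P(X\le t)-P(N_z\le t),\qquad \lim_{t\to\infty}\Delta_z(t)=z-EX .$$

If $\Delta_z(t)<0$, the increment is non-positive. For $z>\nu$ this is Lemma 2. For $z\le\nu$ it holds because then $t>\lfloor z\rfloor$, so $P(N_z\le t)=1$. This proves (a), for every $N_z$.

For (b), first let *g* be concave and take $z=EX$. Since $\Delta_z$ tends to 0, part (a) gives $\Delta_z\ge0$. So $N_z$ is smaller than *X* in convex order, and $Eg(X)\le Eg(N_z)$.

Now let $t_0<\infty$. Some *z* satisfies $\Delta_z(t_0)\ge0$. If $t_0\le\nu$, take $z=\nu$. Otherwise take *z* large and use $P(X\le\nu)>0$. Let *z* be the least such value.

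By (a), $\Delta_z(t)\ge0$ for $t\le t_0$. We also have $\Delta_z(t)\le0$ for $t\ge t_0$. This is clear if *z* = 1. If *z* > 1, apply (a) to $z'<z$ and let $z'\uparrow z$. In particular, $z\le EX$.

The increments of *g* are eventually non-decreasing. Since *g* is bounded above, they tend to a limit $-b\le0$. Thus $\sum|d(t)|<\infty$ and

$$g(x)=g(1)-b(x-1)+\sum_{t\ge2}d(t)\left[(t-x)^+-(t-1)\right].$$

The bracket is at most *x* in absolute value, so Fubini's theorem gives

$$Eg(X)-Eg(N_z)=-b(EX-z)+\sum_{t\ge2}d(t)\Delta_z(t)\le0 .$$

In either case, if $z<\nu$, replace $N_z$ by the better of its two values. ∎

### 3.3. Consequences and sharpness

**Corollary 2.** *Let τ ≥ 1 have a log-concave probability function f, and let a, b, c ≥ 0. Then Theorem 1(b) applies to*

$$g(x)=a\,E\min(x,\tau)-b\,E(x-\tau)^+-c\,P(\tau\le x).$$

*Proof.* We have $g\le aE\tau$ and $d(t)=(c-a-b)f(t)-cf(t+1)$. The ratio $f(t+1)/f(t)$ is non-increasing on the support of *f*. ∎

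This is the reward of one vacation when the spares last for a time τ and a system failure has both a fixed and a running cost. The corollary also covers age replacement triggered by an independent PH(ν) timer *X*. There the cost rate is $\gamma=[c_0+cP(\tau\le X)]/E\min(X,\tau)$, with $c_0>0$. Taking *a* = γ and *b* = 0 gives a negative binomial timer whose cost rate is at most γ.

*Continuous time.* Let *g* be continuous, bounded above, concave on $[0,t_0]$ and convex on $[t_0,\infty)$, with $t_0<\infty$. Then the supremum of *Eg* over continuous PH distributions of order ν equals its supremum over Erlang distributions of order ν.

To see this, let **T** be the generator. Apply Theorem 1 to the matrix $\mathbf I+\zeta\mathbf T$ and the function $g(\zeta x)$, with ζ → 0 and $t_0/\zeta$ an integer. By the proof, the rescaled comparison variables have bounded means. Along a subsequence they converge, with their means, to an Erlang variable or to 0, which is a limit of Erlang variables. Since *g* grows at most linearly, the expectations converge.

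*The opposite curvature.* Theorem 1(b) fails for convex–concave rewards. Let $g(x)=0$ for $x\le3$ and $g(x)=1-5(x-4)$ for $x\ge4$. A two-state cycle gives $P(X=2l)=0.95\cdot0.05^{\,l-1}$ and $Eg(X)>0.023$. On the other hand, NB(2, 1 − *q*) gives at most $(1-q)^2(3q^2-16q^3)\le1/64$, and the constants 1 and 2 give 0.

### 3.4. A tail inequality

The next lemma turns a bound at one point of the tail into a bound on the whole distribution.

**Lemma 3.** *Let V ∈ PH(ν) and t, x > 0. If $P(V>t)\le P(\Gamma_\nu>x)$, then*

$$P(V>\nu+y)\le P\left(\Gamma_\nu>\frac{xy}{t+y}\right)\qquad\text{for all }y>0 .$$

*Proof.* Let *F* be the distribution function of $\Gamma_\nu$, and put $l=\lceil t/y\rceil$. For $a\ge0$, consider the maps $u\mapsto F(F^{-1}(u)+a)$ and $u\mapsto F(lF^{-1}(u))$. Their derivatives at $u=F(z)$ are $(1+a/z)^{\nu-1}e^{-a}$ and $l^\nu e^{-(l-1)z}$. Both are non-increasing, so both maps are concave.

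Let $X=\sigma(\Gamma_\nu)$, and let ξ(*y*) be the first time that σ exceeds *y*. Then $P(X\le y)=EF(\xi(y))$. By the strong Markov property, ξ(*ly*) is at most a sum of *l* independent copies of ξ(*y*). Applying Jensen's inequality to each copy, with the first map, gives

$$P(X\le ly)\le F\big(lF^{-1}(P(X\le y))\big).$$

By concavity of the second map, this inequality also holds for mixtures of such *X*. By Lemma 1, some such mixture satisfies $X\le V\le X+\nu$. Then $P(X\le ly)\ge P(V\le t)\ge F(x)$, and so $P(X\le y)\ge F(x/l)$. Finally, $l\le(t+y)/y$. ∎

## 4. Measures

Assumptions 1–3 hold from now on. The positive constants *K*, *c* and θ, and those in *O*(·), do not depend on *n* or on the design. They may depend on an auxiliary parameter η.

For one cycle, let *T* be the mean length. Let *D*, *I* and *Q* be the mean times spent down, idle and on vacation, and let *M* be the mean number of vacations begun.

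These quantities are finite. Indeed, online times have bounded means, and by Assumption 1 the number of removals between losses is dominated by a geometric variable. Each vacation begins in an up slot, and each down slot belongs to a vacation or a repair.

### 4.1. The net profit

**Lemma 4.** *Between two stopping times of a cycle, the mean number of events Y is $\lambda_YU'+O(1+D')$, where U′ and D′ are the mean up and down times between them. Moreover,*

$$\varepsilon T=E\sum_{\text{down slots}}\delta(j_t)+HI+GM+O(1), \tag{3}$$

$$T=n/\lambda_C+O(1+D),\qquad Q=(1-\rho)T-I+O(1+D). \tag{4}$$

*Proof.* For a function φ of the phase, let $h_\varphi$ solve $h_\varphi-\mathbf Ph_\varphi=\varphi-(\boldsymbol\pi\varphi)\mathbf e$. Let $h_\varphi(t)$ denote its value at the current phase in an up slot, and the average $\hat h_\varphi(j_t)$ in a down slot.

This process is bounded. Its conditional mean increment is $\boldsymbol\pi\varphi-\varphi$ in up slots and $\mathbf L^*\hat h_\varphi-\hat h_\varphi$ in down slots. Optional stopping with $\varphi=\mathbf H_Y\mathbf e$ proves the first claim. With φ = *r* it proves (3), because the numbers of returns and of vacations differ by at most one.

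A cycle contains *n* losses, and all its jobs are completed within it. Its mean repair time is therefore $\rho T+O(1+D)$, which gives (4). ∎

Let $h_1$ be the solution associated with $\varphi=(\mathbf H_A+\mathbf H_B+\mathbf H_C)\mathbf e$. Until a down slot occurs,

$$(\text{number of removals})-\lambda t+h_1(t)\quad\text{is a martingale with bounded increments.} \tag{5}$$

### 4.2. Work periods and vacations

A *work period* is a maximal interval during which the repairperson is repairing.

**Lemma 5.** *Condition on the past at a stopping time in a work period, with o units operational. For the rest of that period:*

*(a) the probability that $O_t$ falls to $o-y$ or below is at most $Ke^{-\theta y}$, for $0\le y\le o$;*

*(b) the mean down time is at most $Ke^{-\theta o}$;*

*(c) the mean length is at most KR.*

*Proof.* Let $m_t$ be the mean remaining time of the current repair, given its phase. In conditional mean, $m_t$ falls by one per slot and rises by at most *s* after each completion. Put $Y_t=O_t-m_t/s-h_1(t)$.

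The increments of $Y_t$ and the difference $Y_t-O_t$ are bounded. In the up slots of the period, $Y_t$ has drift at least $1/s-\lambda>0$, whatever the order of the jobs. For small θ, therefore, $e^{-\theta Y_t}$ is a supermartingale until the period ends or a down slot occurs. This proves (a).

Choose $y_0$ with $Ke^{-\theta y_0}\le1/2$. Each time the system comes back up, the new online unit outlasts $y_0$ repairs, or the rest of the period, with probability at least *c*. This uses the unbounded online time in Assumption 1. After that, by (a), there is no further down slot in the period with probability at least 1/2.

So the number of down spells has a geometric tail. Each spell has bounded mean length, and the first occurs with probability at most $Ke^{-\theta o}$. This proves (b).

Finally, $-K\le Y_t\le R+K$, and the drift in down slots is at least −*K*. Optional stopping and (b) give (c). ∎

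**Lemma 6.** *Fix 0 < η < 1 and let $0<y\le R$. Consider a vacation of length at most $(1-\eta)y/\lambda$, together with the work period that immediately follows it, if any. The conditional probability that they take $O_t$ to $R-y$ or below is at most $Ke^{-cy}$. If y = R, their mean down time is at most $KRe^{-cR}$.*

*Proof.* A vacation begins with $O_t\ge R$, and no removal follows a down slot within it. By (5) and Azuma's inequality, it contains more than $(1-\eta/2)y$ removals with probability at most $Ke^{-cy}$. Now apply Lemma 5(a) and (b). ∎

### 4.3. The idle time

Let τ be the first time that $k_t<R$. Let $Z\le R$ be the number of units in the repair facility at that time.

**Lemma 7.** *The work periods that begin after an idle slot have total mean down time at most K. Moreover,*

$$(1-\rho)R/\lambda_C-s\,EZ-K\le I\le(1-\rho)R/\lambda_C+K. \tag{6}$$

*Proof.* If such a period begins while $k_t=k$, it begins with *k* − 1 operational units. The mean number of these periods is bounded for each *k*. Summing Lemma 5(b) over *k* proves the first claim. Including the work period in progress at τ, the mean down time after τ is bounded.

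By Lemma 4, the mean time from τ to the end of the cycle is $R/\lambda_C+O(1)$. The mean repair work generated in that time is $\rho R/\lambda_C+O(1)$. The mean work already waiting at τ lies between 0 and $sEZ+K$. All idle slots come after τ, and every slot after τ is a repair slot or an idle slot. ∎

## 5. Optimization analysis

We consider sequences of designs indexed by *n*, and put $b_n=\sqrt{\log n/n}$.

### 5.1. Upper bounds

**Proposition 1.** *Fix 0 < η < 1. Suppose that $n^{1/4}\le R=o(n)$, that $0<t\le(1-\eta)R/\lambda$, and that $q:=E[V;V>t]/\mu\to0$. Then*

$$\varepsilon\le(1+o(1))(1-\rho)\left(\frac G\mu+\frac{HR}n\right)+O\left(q+\frac1n\right).$$

*Proof.* By Lemmas 5 and 6, a vacation and its work period have mean down time at most

$$E[V+K;V>t]+KRe^{-cR}\le K\mu(q+1/n).$$

With Lemma 7, this gives $D\le KM\mu(q+1/n)+K$.

Only the last vacation can be cut short, so Wald's identity gives $M\mu\le Q+t+M\mu q$. Combining these bounds with (4) yields

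$$M\mu\le(1+o(1))(1-\rho)n/\lambda_C,\qquad D=O(nq+1),\qquad T\sim n/\lambda_C .$$

Substitute these estimates and (6) into (3). ∎

Let *V* be NB(ν, *p*) and let $t=w\mu$ with $w\ge1$. Size-biasing and Chernoff's bound give

$$q=P\{\mathrm{Bin}(\lfloor t\rfloor+1,p)\le\nu\}\le e^{-\nu(w-1-\log w)} .$$

The upper bounds in Theorem 2 follow by taking $R=\lceil\lambda t/(1-\eta)\rceil$ with the following choices.

- For (a), take μ as in the theorem and $w=(1+\eta)\log n/(2\nu)$. Then $q=o(b_n)$. Let η tend to zero slowly.
- For (b), use $\nu'=\min(\nu,\lceil\log n\rceil)$ phases, $w=6+2\log n/\nu'$, $\mu=\sqrt{n/w}$ and η = 1/2. Since $w-1-\log w\ge w/2$, we get $q\le1/n$ and $\varepsilon=O(\sqrt{w/n})$.
- For (c), take $V\equiv t=\lfloor\sqrt{Gn/(H\lambda)}\rfloor$, so that *q* = 0. Let η tend to zero slowly.

### 5.2. Lower bounds for arbitrary distributions

By Section 5.1, it suffices from now on to consider designs with $\varepsilon\le K_0b_n$, for a fixed $K_0$. Since δ > 0, equations (3) and (4) give

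$$T\sim n/\lambda_C,\qquad D,I,M=O(nb_n),\qquad Q\sim(1-\rho)T .$$

Wald's identity gives $M\mu\ge Q$. Together with (6), this yields

$$M/T\ge(1-\rho-o(1))/\mu,\qquad 1/\mu=O(b_n),\qquad R=O(nb_n). \tag{7}$$

**Proposition 2.** *For these designs, with $t_0=R/\lambda+K$ and K large enough,*

$$E(V-t_0)^+=O(b_n\mu). \tag{8}$$

*Proof.* Let *a* be the first time that $O_t\le R$. Let *b* be the later of *a* and the first time that $k_t<2R$.

There are no repairs or down slots before *a*, so $Ea\sim n/\lambda$. By Lemma 4, $Eb\ge n/\lambda_C-o(n)$. Since ρ > 0, we have $\lambda_C<\lambda$, and so $E(b-a)\ge cn$.

After *a* we always have $O_t\le R=O_a$. Thus the interval [*a*, *b*) contains no more completions than removals. Its mean repair time is at most $\lambda sE(b-a)+o(n)$, and it has no idle slots. Since λ*s* < 1, its mean vacation time is at least *cn*.

The vacation in progress at *a* contributes at most $O(R)+D=o(n)$ to this mean. By Wald's identity, the mean number of vacations begun in [*a*, *b*) is at least $cn/\mu$.

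Each of these vacations begins with $O_t=R$ and $k_t\ge2R$, so it cannot be interrupted. Its down time is $(V-\tau_R)^+$, where $\tau_R$ is the time that *R* successive units last. Given the past, $\tau_R$ is independent of *V*, and its mean is at most $t_0$ by (5). Jensen's inequality gives $D\ge(cn/\mu)E(V-t_0)^+$, which proves (8). ∎

By (7) and (8), $\mu\to\infty$ and $R\ge(1-o(1))\lambda\mu$. From (3), (6), (7) and $Z\le R$,

$$\varepsilon\ge(1-o(1))\left[\frac{(1-\rho)G}{\mu}+\frac{(1-\rho-\lambda_Cs)HR}{n}\right]. \tag{9}$$

The arithmetic–geometric mean inequality now proves the lower bound in Theorem 2(c). It also proves the lower bound in (b) when $\nu>\log n$.

### 5.3. Lower bounds for phase-type distributions

Let *V* ∈ PH(ν) with $\nu\le\log n$. Put $t_1=t_0(1+1/\log n)$. By (8) and Markov's inequality, $P(V>t_1)=O(b_n\log n)$.

Define *x* by $P(\Gamma_\nu>x)=b_n\log^2n$. For large *n* we have $x\ge\frac13\log n$, and for fixed ν we have $x\sim\frac12\log n$. Lemma 3 gives

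$$P(V>\nu+y)\le P\left(\Gamma_\nu>\frac{xy}{t_1+y}\right),\qquad y>0. \tag{10}$$

For $y\le t_1$, the right-hand side is at most $P(\Gamma_\nu>xy/(2t_1))$. Integrating and using (8),

$$(1-o(1))\mu\le E\min(V,t_1)\le\nu+2\nu t_1/x .$$

Since ν = *o*(μ), we obtain $R\ge c\mu\log n/\nu$. With (9), this completes the proof of Theorem 2(b).

Now fix ν. Two refinements give the exact constant.

*The ratio of the threshold to the mean*

Put $\hat V=x\min(V,t_1)/t_1$, and note that $\nu x/t_1\to0$. By (10), the variables $\hat V$ are uniformly integrable, and

$$\limsup P(\hat V>u)\le P(\Gamma_\nu>u)\qquad\text{for every }u>0 .$$

By (8), $E\hat V\sim x\mu/t_1\sim\lambda\mu\log n/(2R)$. Hence

$$R\ge(1-o(1))\frac{\lambda\mu\log n}{2\nu}. \tag{11}$$

Suppose that (11) is an asymptotic equality. Then every weak limit of $\hat V$ is stochastically at most $\Gamma_\nu$ and has mean ν, so it is distributed as $\Gamma_\nu$. Since $P(V>t_1)\to0$, it follows that $V/\mu\Rightarrow\Gamma_\nu/\nu$.

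*The repair queue when vacations cease*

We show that $EZ=o(R)$. Let $k^*=\lceil R\log n\rceil$, which is *o*(*n*), and let τ′ be the first time that $k_t\le k^*$.

First, a vacation begins in [τ′, τ) with probability tending to one. Indeed, by the law of large numbers, there are $(\lambda_C/\lambda+o(1))n$ losses before the time *a* of Proposition 2, in probability. So $a\le\tau'$, and hence $O_{\tau'}\le R$, with probability tending to one. On this event, a vacation in progress at τ′ contains at most *R* further losses. The work period following it, or in progress at τ′, has mean remaining length at most *KR* by Lemma 5(c). By Markov's inequality, the probability that these two intervals contain the $k^*-R+1$ losses needed to reach τ is $O(1/\log n)$.

Next, the mean time remaining after τ′ is $O(k^*+D)=O(nb_n\log n)$. Apply Wald's identity to $\min(V,t_0)$, whose mean is asymptotic to μ. By (7), the mean number of vacations begun from τ′ on is $O(nb_n^2\log n)=O(\log^2n)$.

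Fix 0 < η < 1. By (10), $P(V>\eta R/(2\lambda))\le n^{-c}$. By Lemma 6, the probability that any of these vacations, with its work period, takes $O_t$ to $(1-\eta)R$ or below is at most

$$O(\log^2n)\,(n^{-c}+e^{-cR})\to0 .$$

Since $Z=R-1-O_\tau$, we obtain $P(Z>\eta R)\to0$. Therefore $EZ=o(R)$.

*Conclusion of the proof*

Equations (3), (6) and (7), followed by (11), now give

$$\varepsilon\ge(1-o(1))(1-\rho)\left(\frac G\mu+\frac{HR}n\right)\ge(1-o(1))(1-\rho)\sqrt{\frac{2GH\lambda\log n}{\nu n}} .$$

This matches the upper bound. Asymptotic equality requires both $G/\mu\sim HR/n$ and asymptotic equality in (11). These two conditions give the stated behaviour of μ, *R* and *V*/μ. The proof of Theorem 2 is complete. ∎

## 6. A numerical example

Take the internal degradation, repair times and costs of [4], Section 6, where *G* = 20, *H* = 15, $s_1=7.381$ and $s_2=2.5$. To keep the calculation elementary, omit the shocks and compare no inspection with inspection in every slot.

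Without inspection, the mean times that a unit spends in its four internal states are (25, 25, 5/3, 1/4). With inspection they are (25, 25, 1/4, 0). Assumptions 1–3 hold in both cases.

**Table 1.** One-unit quantities that determine the asymptotic optimum

| | 1/λ | Probabilities of *A*, *B*, *C* | ρ | $\Phi_\infty$ | $(1-\rho)\sqrt{2GH\lambda}$ |
|---|---|---|---|---|---|
| Without inspection | 51.92 | 0.8, 0, 0.2 | 0.114 | 48.07 | 3.01 |
| With inspection | 50.25 | 0.618, 0.2275, 0.1545 | 0.102 | 49.13 | 3.10 |

By Corollary 1, preventive maintenance is profitable for all large *n*. For fixed ν, and up to rounding of the constants, its optimal profit is

$$49.13-(3.10+o(1))\sqrt{\log n/(\nu n)} .$$

This is attained by negative binomial vacations with $\mu\sim11.6\sqrt{\nu n/\log n}$ and $R\sim0.115\sqrt{n\log n/\nu}$.

## 7. Conclusions

For concave–convex rewards that are bounded above, optimization over all PH distributions of order ν reduces exactly to one parameter and ν constants. In the standby system of [4], under Assumptions 1–3 and for fixed ν, the Erlang shape is forced as the number of units grows. The threshold, the mean vacation and the comparison of maintenance policies are then determined asymptotically by the matrices of a single unit.

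Theorem 2 is an asymptotic result. It does not assert exact optimality of negative binomial vacations for a given *n*, such as the value *n* = 4 used in [4]. For unrestricted distributions the order of the gap is determined, but its constant is only bracketed. The case λ*s* ≥ 1 is not treated.
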